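# Sharp Lower-Tail Limits for Estimating the Marginal Expected Shortfall of Real-Valued Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how heavy the lower tail of $X$ may be if the marginal expected shortfall $\mathbb E(X_h\mid Y_0>U_Y(1/p))$ of a stationary heavy-tailed series is to be estimated from $n$ observations at a level $p\le 1/n$. The standard limit theorems discard the negative part of $X$ and require it to be lighter than the positive part. First, under the one-sided second order condition of these theorems and for an upper extreme value index below $1/2$, we find the necessary and sufficient condition for their conclusion to hold throughout the model. It admits much heavier lower tails. When it fails, no estimator has the same limit for every series in the model, even if the margins are known. Then we let an extreme of $Y$ be followed by an extreme of $X$ of either sign. Under second order conditions with known exponents and a variance bound on the serial dependence, we determine the minimax rate for all pairs of indices in $(0,1)$, up to a logarithm at two critical values. If the lower tail is the heavier one, uniformly consistent estimation stops at an explicit polynomial level. Beyond that level, not even the sign of the risk measure can be recovered uniformly.

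**Keywords:** time series, extreme value theory, marginal expected shortfall, lower tail, minimax rate, tail copula.

## 1 Introduction

Let $((X_t,Y_t))_{t\in\mathbb Z}$ be a strictly stationary series with continuous margins $F_X,F_Y$, observed at $t=1,\dots,n$. For a fixed lag $h\ge1$, its marginal expected shortfall (MES) is

$$\theta_{h,p}=\mathbb E\big(X_h\mid Y_0>U_Y(1/p)\big),$$

where $U_\bullet(r)=F_\bullet^{-1}(1-1/r)$ and $p\le 1/n$. The upper tail of $X$ is of Pareto-type, that is, $U_X$ is regularly varying with index $\gamma_X\in(0,1)$. We write $\theta_{h,p}=\theta^+_{h,p}-\theta^-_{h,p}$, where $\theta^\pm_{h,p}$ is defined with $X_h^\pm=\max(\pm X_h,0)$ in place of $X_h$.

Cai et al. (2015) introduced an extrapolation estimator of the MES for independent data. It was extended to mixing series by Davison et al. (2023), to forecasting by Hoga (2023), and to positive lags by Goegebeur et al. (2025). For real-valued $X$, Goegebeur et al. (2025, Theorem 3.1) estimate only $\theta^+_{h,p}$, from $k$ upper order statistics. To neglect $\theta^-_{h,p}$ they assume

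$$\mathbb P(X_0<-x)=x^{-\alpha}\ell(x)\ \text{ with }\ \alpha>1/\gamma_X,\qquad k=O\big(p^{-2\nu(1-\gamma_X)}\big). \tag{1}$$

Here $\ell$ is slowly varying, and $\nu$, which is $-\tau$ in their notation, is the exponent of convergence of the tail copula. The corresponding conditions of Cai et al. (2015) are $\mathbb E(X^-)^{1/\gamma_X}<\infty$ and $k=o(p^{-2\nu(1-\gamma_X)})$.

Related work treats equal tail indices (Padoan et al., 2023), asymptotic independence (Das and Fasen-Hartmann, 2018; Cai and Musta, 2020) and the empirical lagged MES (Liu et al., 2025). Optimal rates are known for the tail index (Hall and Welsh, 1984) and for the tail dependence function (Drees and Huang, 1998). We know of no earlier result on whether conditions such as (1) are necessary.

Our contribution is to determine how far (1) can be relaxed. The answer depends on whether the sign of the extremes that follow a large $Y_0$ is known in advance.

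Firstly, the second order condition of Goegebeur et al. (2025) forces this sign to be positive. Under that condition, and for $\gamma_X<1/2$, the critical lower index is

$$\alpha^*=\frac{1+\nu}{\gamma_X+\nu}<\frac1{\gamma_X}.$$

Above $\alpha^*$ the negative part is negligible. For $1<\alpha<\alpha^*$ every estimator is inconsistent for some fixed series in the model. We also find the exact replacement for the restriction on $k$.

Secondly, we impose second order conditions on the two tails separately, so that both signs may occur. For series satisfying a variance bound, we obtain the minimax rate, up to a logarithm in two boundary cases. It has three regimes and is attained by a rank estimator that uses several thresholds. In this model, uniformly consistent estimation at all polynomial levels is possible if and only if $\alpha\ge1/\gamma_X$. For $1<\alpha<1/\gamma_X$ we find the exact polynomial level at which it stops.

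Section 2 treats extremes of one sign and Section 3 extremes of both signs. Section 4 illustrates the results, and Section 5 contains the proofs.

## 2 Extremes of one sign

Put $S_t^+=1-F_X(X_t)$, $S_t^-=F_X(X_t)$ and $T_t=1-F_Y(Y_t)$. These variables are uniform on $(0,1)$. Let $R_r(x,y)=r\,\mathbb P(S_h^+\le x/r,\ T_0\le y/r)$. The following condition is used by Cai et al. (2015) and Goegebeur et al. (2025).

**Assumption ($\mathcal S$)** *For some function $R$, some $\kappa>\gamma_X$ and some $\nu>0$,*

$$\sup_{x>0,\ 1/2\le y\le2}\frac{|R_r(x,y)-R(x,y)|}{x^\kappa\wedge1}=O(r^{-\nu}),\qquad r\to\infty .$$

The estimator of Goegebeur et al. (2025) is

$$\hat\theta^+_{h,p}=\Big(\frac k{np}\Big)^{\hat\gamma}\,\frac1k\sum_i X_{i+h}^+\mathbb 1_{\{Y_i^+>Y^+_{(n-k)}\}},$$

where $\hat\gamma$ is the Hill estimator. Put $s_n=k^{-1/2}\log(k/(np))$. Their Theorem 2.3, applied to the positive parts, gives

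$$s_n^{-1}\big(\hat\theta^+_{h,p}/\theta^+_{h,p}-1\big)\rightsquigarrow\mathcal N(0,\sigma^2), \tag{2}$$

with $\sigma=\gamma_X$ when the $X_t$ are independent. Besides ($\mathcal S$), that theorem assumes their marginal conditions ($\mathcal D_X$) and ($\mathcal D_Y$) and their dependence conditions ($\tilde{\mathcal R}$), **(A)** and **(B)**. It also requires $k/(np)\to\infty$, $s_n\to0$, and $k=\lfloor n^a\rfloor$ with $a>0$ below an explicit bound. Condition (1) serves only to replace $\theta^+_{h,p}$ by $\theta_{h,p}$ in (2).

The quantity that governs this replacement is

$$b(p)=\frac1{p\,U_X(1/p)}\int_0^{p^{1+\nu}}\big(F_X^{-1}(u)\big)^-\,du .$$

**Theorem 2.1** *Let $F_X$ be of Pareto-type with $\gamma_X<1$, let $\mathbb EX_0^-<\infty$, and assume ($\mathcal S$). Then $0\le1-\theta_{h,p}/\theta^+_{h,p}=O(b(p))$ as $p\to0$. In particular, if (2) holds, $s_n\to0$ and*

$$b(p)=o(s_n), \tag{3}$$

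*then $s_n^{-1}(\hat\theta^+_{h,p}/\theta_{h,p}-1)\rightsquigarrow\mathcal N(0,\sigma^2)$.*

No estimator can do without (3). As in the limit theorems above, the series in the next result does not change with $n$.

**Theorem 2.2** *Fix $\nu>0$, a sequence $p=p_n\le1/n$, and continuous Pareto-type margins with $\gamma_X<1/2$ and $\mathbb EX_0^-<\infty$. Let $\mathcal C$ be the set of series with these margins for which the pairs $(X_{t+h},Y_t)$ are i.i.d. and ($\mathcal S$) holds with this $\nu$, with $\kappa=1$ and with $R(x,y)=x\wedge y$. Let $(\tilde\theta_n)$ be any sequence of estimators.*

*(i) For some series in $\mathcal C$,*
$$\limsup_{n\to\infty}\mathbb P\Big(\big|\tilde\theta_n/\theta_{h,p}-1\big|\ge\tfrac18\min\{1,b(p)\}\Big)\ge\tfrac12 .$$

*(ii) If $s_n\to0$ and (3) fails, then for some series in $\mathcal C$ the sequence $s_n^{-1}(\tilde\theta_n/\theta_{h,p}-1)$ does not converge weakly to $\mathcal N(0,\gamma_X^2)$.*

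*Moreover, the positive parts of every series in $\mathcal C$ satisfy ($\tilde{\mathcal R}$), **(A)** and **(B)** for $k=\lfloor n^a\rfloor$, $0<a<1$.*

If the lower tail is regularly varying with index $-\alpha<-1$, Karamata's theorem gives $b(p)=p^{\lambda+o(1)}$, where

$$\lambda=\gamma_X+\nu-\frac{1+\nu}{\alpha}.$$

This exponent is positive exactly when $\alpha>\alpha^*$. For $p=1/n$, condition (3) holds if $a<2\lambda$ and fails if $a>2\lambda$. As $\alpha\downarrow1/\gamma_X$, the exponent $\lambda$ decreases to $\nu(1-\gamma_X)$. So the exponent in (1) is the limiting value of the sharp one.

## 3 Extremes of both signs

The proof of Theorem 2.1 shows that ($\mathcal S$) forces $\mathbb P(X_h>0\mid T_0\le p)\to1$. Hence it cannot hold for both $X$ and $-X$, or for both $X^+$ and $X^-$. Goegebeur et al. (2025) suggest changing the sign of $X$, or treating the tails separately, when $\alpha\le1/\gamma_X$. If both signs occur, this requires a different assumption, which we now introduce.

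Let $U_+=U_X$, $U_-=U_{-X}$ and

$$R_r^\pm(x)=r\,\mathbb P(S_h^\pm\le x/r,\ T_0\le1/r).$$

Fix $\rho,\nu>0$, $\kappa\in[0,1)$ and $K\ge8$. We denote by $\mathcal P$ the class of series satisfying the next three assumptions.

**Assumption ($\mathcal D_\pm$)** *The functions $U_\pm$ are locally absolutely continuous on $[K,\infty)$, and there are $\gamma_\pm\in[1/K,1-1/K]$ such that on this interval*

$$K^{-1}\le r^{-\gamma_\pm}U_\pm(r)\le K,\qquad \big|rU_\pm'(r)/U_\pm(r)-\gamma_\pm\big|\le Kr^{-\rho}\quad\text{a.e.}$$

**Assumption ($\mathcal S_\pm$)** *There are functions $R^\pm$ with $R^+(K)\ge1/K$ such that*

$$|R_r^\pm(x)-R^\pm(x)|\le Kr^{-\nu}(x^\kappa\wedge1),\qquad r\ge K,\quad 0<x\le r/2 .$$

**Assumption ($\mathcal M$)** *For every $m\ge1$ and every Borel set $E\subset\mathbb R^2$,*

$$\operatorname{Var}\Big(\sum_{i=1}^m\mathbb 1_{\{(X_{i+h},Y_i)\in E\}}\Big)\le Km\,\mathbb P\big((X_h,Y_0)\in E\big).$$

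Thus $\gamma_+=\gamma_X$ and $\gamma_-=1/\alpha$. The first assumption is a differential form of the Hall model for each tail. For large $K$, the second follows from ($\mathcal S$), with $\kappa=0$ and $R^-\equiv0$. The third holds for large $K$ whenever the maximal correlation coefficients of the series are summable. We use it in place of $\beta$-mixing conditions.

Since $\theta_{h,p}$ may vanish, we measure the error of an estimator by

$$\mathcal E(\tilde\theta)=|\tilde\theta-\theta_{h,p}|/\mu_{h,p},\qquad \mu_{h,p}=\theta^+_{h,p}+\theta^-_{h,p}.$$

A lower bound for $\mathcal E$ is also a lower bound for the usual relative error.

To state the rate, put

$$\xi=\max(\gamma_+,\gamma_-),\qquad g=\xi-\gamma_+,\qquad D=\frac{1+\nu-\kappa}{1-\xi},\qquad \Lambda=\max(1+\nu,D).$$

The gap $g$ is positive exactly when the lower tail has the larger extreme value index. The two critical values of $\xi$ are

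$$\xi_1=\frac{\kappa}{1+\nu}<\xi_2=\frac{\kappa+\nu}{1+2\nu}.$$

At these values $D$ equals $1+\nu$ and $1+2\nu$, respectively. Define

$$\varepsilon_n=n^{-\frac\rho{1+2\rho}}\log\frac1p,\qquad
\Delta_n=\begin{cases}
\big(n^{-\nu}p^{-g(1+\nu)}\big)^{1/(1+2\nu)},&\xi\le\xi_1,\\[2pt]
\big(n^{-\nu}p^{-gD}\big)^{1/(1+2\nu)},&\xi_1\le\xi\le\xi_2,\\[2pt]
\big(n^{-\nu}p^{-gD}\big)^{1/D},&\xi\ge\xi_2 .
\end{cases}$$

In all three cases, $\Delta_n\le1$ if and only if $p^g\ge n^{-\nu/\Lambda}$.

### 3.1 Estimator under extrapolation

Let $m=\lceil n^{2\rho/(1+2\rho)}\rceil$. For $1<r\le n/m$, let $\hat U_\pm(r)$ be the $\lceil n/r\rceil$-th largest of $\pm X_1,\dots,\pm X_n$. For $r>n/m$, follow Weissman (1978) and set

$$\hat U_\pm(r)=\hat U_\pm(n/m)\,(rm/n)^{\hat\gamma_\pm},\qquad \hat\gamma_\pm=\log_2\frac{\hat U_\pm(n/m)}{\hat U_\pm(n/(2m))}.$$

We split the ratio of the rank of $\pm X_{i+h}$ to the number of exceedances of $Y$ into dyadic ranges, and give each range its own threshold. For $x_n\le x\le1$, where $x_n=n^{-\nu/(1+\nu-\kappa)}$, put

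$$w(x)=\min(x,\ p^gx^\xi),\qquad k(x)=\big\{n^{2\nu}x^{-2\kappa}w(x)\big\}^{1/(1+2\nu)} .$$

Round $\hat\gamma_\pm$ to the nearest multiple of $1/\log(1/p)$, and let $\tilde k$ be the function $k$ computed from the rounded values. Set $k_l=\lceil\tilde k(2^l\wedge1)\rceil$, where $l$ runs over the integers with $x_n\le2^l\le n/(k_0\log n)$.

Let $\pi_i^\pm$ and $\pi_i^Y$ be the ranks of $\pm X_i$ and $Y_i$ in decreasing order, with ties broken by the time index. Our estimator is $\check\theta=\check\theta^+-\check\theta^-$, where

$$\check\theta^\pm=\sum_l\frac1{k_l}\sum_{i=1}^{n-h}\hat U_\pm\Big(\frac{k_l}{p\,\pi^\pm_{i+h}}\Big)\,\mathbb 1_{\{2^{l-1}<\pi^\pm_{i+h}/k_l\le2^l,\ \pi_i^Y\le k_l\}} .$$

We set $\check\theta=0$ if any of these quantities is undefined. With a single threshold, $\check\theta^+$ would be close to the rank version of the estimator of Cai et al. (2015). The construction uses $\rho,\nu,\kappa$, but not $\gamma_\pm$ or $K$.

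**Theorem 3.1** *Let $L_n=\min\{\log n,\ 1/\min_j|\xi-\xi_j|\}$. For every $\eta>0$ there is a constant $C=C(\eta,h,\rho,\nu,\kappa,K)$ with the following property. For $n\ge C$, $p\le1/n$ and every series in $\mathcal P$ with $\varepsilon_n+\Delta_n\le1/C$,*

$$\mathbb P\big(\mathcal E(\check\theta)>C(\varepsilon_n+L_n\Delta_n)\big)\le\eta .$$

### 3.2 Lower bounds

**Theorem 3.2** *Fix $\gamma_\pm\in(1/K,1-1/K)$. There is $c>0$ such that (i) and (ii) hold for all large $n$, all $p\le1/n$ and every estimator $\tilde\theta$.*

*(i) Some series in $\mathcal P$ with margins $U_\pm(r)=r^{\gamma_\pm}$, $r>2$, and $U_Y(r)=r$ satisfies*
$$\mathbb P\big(\mathcal E(\tilde\theta)\ge c\min(1,\Delta_n)\big)\ge1/3 .$$

*(ii) Some series in $\mathcal P$ with lower index $\gamma_-$ and upper index within $1/\log(1/p)$ of $\gamma_+$ satisfies*
$$\mathbb P\big(\mathcal E(\tilde\theta)\ge c\min(1,\varepsilon_n)\big)\ge1/3 .$$

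*(iii) Suppose that $p=p_n\le1/n$ and $\Delta_n\to\infty$. Then $\mathcal P$ contains a fixed series satisfying ($\mathcal S$) and a sequence of alternatives, all with the margins of (i), such that the total variation distance between the laws of the two samples tends to $0$, while their MES values satisfy $\theta^{(0)}_{h,p}>0$ and $\theta^{(1)}_{h,p}/\theta^{(0)}_{h,p}\to-\infty$.*

*In all these series the pairs $(X_{t+h},Y_t)$ are i.i.d.*

The two theorems match. Fix indices as in Theorem 3.2 with $\xi\notin\{\xi_1,\xi_2\}$, and consider the series in $\mathcal P$ whose indices lie within $1/\log(1/p)$ of them. On this set $\Delta_n$ varies by a bounded factor, and the estimator $0$ always has $\mathcal E\le1$. So the smallest bound on $\mathcal E$ that can be guaranteed with probability $3/4$ has the exact order

$$\min\{1,\ \varepsilon_n+\Delta_n\}.$$

At $\xi_1$ and $\xi_2$ our bounds differ by at most a factor of order $\log n$. This factor does not affect the following consequence.

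**Corollary 3.1** *Fix $\gamma_\pm\in(1/K,1-1/K)$ and let $p=n^{-\vartheta}$ with $\vartheta\ge1$. There are estimators with $\mathcal E\to0$ in probability, uniformly over the series in $\mathcal P$ with these indices, if and only if*

$$\vartheta\,g\,\Lambda<\nu .$$

*In particular, such estimators exist for every $\vartheta\ge1$ if and only if $\alpha\ge1/\gamma_X$.*

The reason is that a dependence between large $Y_0$ and very negative $X_h$ can be too weak to detect and still contribute $n^{-\nu/\Lambda}p^{-\gamma_-}$ to the MES when $g>0$. This eventually exceeds the positive part, which has order $p^{-\gamma_+}$. Unlike Theorem 2.2, the corollary concerns uniform performance, and the unfavourable series depend on $n$.

## 4 Illustration

Take $\gamma_X=0.2$, as in Model 1 of Goegebeur et al. (2025), and $\nu=1$. Condition (1) requires $\alpha>5$, whereas $\alpha^*=5/3$. In the last column below, $\kappa=0$ and $p=n^{-\vartheta}$ with $\vartheta\ge1$.

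| $\alpha$ | One sign: exponent $\lambda$ | Both signs: levels with uniform consistency |
|---|---|---|
| $5$ | $4/5$ | all $\vartheta$ |
| $4$ | $7/10$ | $\vartheta<15/2$ |
| $3$ | $8/15$ | $\vartheta<5/2$ |
| $2$ | $1/5$ | none |
| $3/2$ | negative | none |

The $t$ copula, which links $X_1$ to $Y_0$ in that model, violates ($\mathcal S$) and satisfies ($\mathcal S_\pm$). To see this, let $(X,Y)$ be bivariate $t$ with $d$ degrees of freedom. On $\{y>z\}$ its density equals a homogeneous function of order $-d-2$, up to a factor $1+O(z^{-2})$. Hence, uniformly in $s\ge0$,

$$\mathbb P(X>sz\mid Y>z)=G(s)\{1+O(z^{-2})\},$$

where $G>0$ and $G(s)+(1+s)|G'(s)|\le C(1+s)^{-d}$. The marginal tail quantile function is $cr^{1/d}+O(1)$ for $r\ge2$. It follows that

$$R_r^+(x)=G(x^{-1/d})+O\big(r^{-1/d}(x\wedge1)\big),\qquad 0<x\le r/2.$$

The same argument applies to $(-X,Y)$. So ($\mathcal S_\pm$) holds for large $K$ with $\nu=1/d$ and any $\kappa<1$, and $R^-\not\equiv0$.

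## 5 Proofs

The letters $c$ and $C$ denote positive constants whose values may vary.

### 5.1 Proof of Theorem 2.1

The first step is that of Cai et al. (2015) and Goegebeur et al. (2025). Since $R_r(r,1)=1$, Assumption ($\mathcal S$) gives $1-R(x,1)=O(x^{-\nu})$. A second application gives

$$\mathbb P(X_h<0\mid T_0\le p)=1-R_{1/p}\big(\mathbb P(X_0>0)/p,\,1\big)=O(p^\nu).$$

We now use rearrangement where those papers use Hölder's inequality. For any event $E$,

$$\mathbb E(X_h^-\mathbb 1_E)\le\int_0^{\mathbb P(E)}\big(F_X^{-1}(u)\big)^-du .$$

The right-hand side is a nondecreasing concave function of $\mathbb P(E)$ that vanishes at $0$. The event $E=\{X_h<0,\ T_0\le p\}$ has probability $O(p^{1+\nu})$, so $\theta^-_{h,p}\le C\,b(p)\,U_X(1/p)$.

For a fixed large $x$ and small $p$, we also have

$$\theta^+_{h,p}\ge U_X(1/(px))\,R_{1/p}(x,1)\ge c\,U_X(1/p).$$

This proves the bound. The last assertion follows from Slutsky's lemma. $\square$

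### 5.2 Proof of Theorem 2.2

**The dependence conditions.** The pairs are independent, so ($\tilde{\mathcal R}$) holds and the mixing coefficients in **(A)** vanish. Choose $\delta>0$ with $2(1+\delta)\gamma_X<1$. By rearrangement and Karamata's theorem,

$$\mathbb E\big[\{X_h^+/U_X(n/k)\}^{2+2\delta}\mathbb 1_E\big]=O(k/n)\quad\text{whenever }\mathbb P(E)=O(k/n).$$

Hence the terms with $i=0$ in the two parts of **(B)** are bounded. By independence, the terms with $i\ge1$ are $O(k/n)$ and $O((k/n)^{1/(1+\delta)})$, respectively. Both conditions therefore hold with block lengths $r_n\sim\log n$ and $\ell_n\sim\sqrt{\log n}$.

**The construction.** We may assume $\mathbb P(X_0<0)>0$, since otherwise $b=0$. We use an infinite shuffle of the comonotone copula; finite shuffles go back to Mikusiński et al. (1992).

Put $Q(s)=U_X(1/s)$ and $\theta_0(p)=p^{-1}\int_0^pQ$. For small $p$ we have $Q>0$ on $(0,p]$ and $Q<0$ on $(1-p,1)$. Also $\theta_0(p)\le2U_X(1/p)$, because $\gamma_X<1/2$.

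Suppose that numbers $0<d_n\le\frac12\min\{1,b(p_n)\}$ are given for infinitely many $n$. The function

$$M_n(q)=\int_{p_n-q}^{p_n}Q-\int_{1-q}^1Q$$

is continuous, vanishes at $0$, and satisfies $M_n(p_n^{1+\nu})\ge p_nU_X(1/p_n)b(p_n)$. So there is $q_n\in(0,p_n^{1+\nu}]$ with

$$M_n(q_n)=d_n\,p_n\,\theta_0(p_n).$$

Both $q_n$ and $M_n(q_n)$ tend to $0$. Pass to a subsequence $(n_l)$, and index all quantities by $l$. If it is sparse enough, then $p_1\le1/4$, $q_l\le p_l/2$, $p_{l+1}\le p_l/4$, $q_{l+1}<q_l$, and

$$M_l(q_{l+1})+\sum_{j>l}M_j(q_j)=o\big(M_l(q_l)\big). \tag{4}$$

The intervals $I_l=(p_l-q_l,\ p_l-q_{l+1}]$ and $I_l'=I_l+1-p_l$ are pairwise disjoint. For $\omega\in\{0,1\}^{\mathbb N}$, let $\psi_\omega$ exchange $I_l$ and $I_l'$ by translation whenever $\omega_l=1$, and fix all other points. With i.i.d. uniform variables $T_t$, set

$$X_{t+h}=Q(\psi_\omega(T_t)),\qquad Y_t=U_Y(1/T_t).$$

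Denote the law of this series by $\mathbb P_\omega$ and its MES by $\theta_\omega(p)$. The margins are the prescribed ones, because $\psi_\omega$ preserves Lebesgue measure.

For $v\le1/2$, the set $\{t\le v:\psi_\omega(t)\le u\}$ is contained in $(0,u\wedge v]$ and misses only points of $\bigcup_lI_l$. The measure of the missing part is at most

$$\sum_{l:\ p_l\le2(u\wedge v)}p_l^{1+\nu}\le C(u\wedge v)^{1+\nu}.$$

Thus $|R_r(x,y)-x\wedge y|\le Cr^{-\nu}(x\wedge y)^{1+\nu}$ for $y\le2$ and $r\ge4$, and the series belongs to $\mathcal C$.

The $j$-th exchange lowers $\int_0^{p_l}Q\circ\psi_\omega$ by $M_j(q_j)-M_j(q_{j+1})$ if $j\ge l$, and has no effect if $j<l$. By (4), uniformly in $\omega$,

$$\theta_\omega(p_l)=\theta_0(p_l)\big\{1-d_l(\omega_l+o(1))\big\}. \tag{5}$$

Let $\omega^l$ be $\omega$ with its $l$-th coordinate changed. The samples built from $\omega$ and $\omega^l$ coincide unless one of the $T_t$ involved falls in $I_l\cup I_l'$. Hence, for every event $G$ determined by the sample of size $n_l$,

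$$|\mathbb P_\omega(G)-\mathbb P_{\omega^l}(G)|\le2(n_l+h)q_l\to0. \tag{6}$$

Let $\Pi$ be the law of independent fair coordinates $\omega_l$. It is invariant under $\omega\mapsto\omega^l$. Averaging over $\Pi$ is a standard way to find a single unfavourable distribution; see Györfi et al. (2002, Chapter 3).

**Proof of (i).** Take $d_n=\frac12\min\{1,b(p_n)\}$. By (5), for large $l$ no number has relative error below $d_l/4$ for both $\theta_\omega(p_l)$ and $\theta_{\omega^l}(p_l)$. Together with (6), this gives

$$\int\mathbb P_\omega\big(|\tilde\theta_{n_l}/\theta_\omega(p_l)-1|\ge d_l/4\big)\,d\Pi(\omega)\ge\tfrac12-o(1).$$

By Fatou's lemma, the upper limit of the integrand is at least $1/2$ for some $\omega$.

**Proof of (ii).** If (3) fails, we may take $d_n=cs_n$ along a subsequence. Suppose that the convergence holds for every $\omega$, and let $G_l=\{\tilde\theta_{n_l}\le\theta_0(p_l)\}$. With $\Phi$ the standard normal distribution function, (5) gives

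$$\mathbb P_\omega(G_l)-\Phi(c\,\omega_l/\gamma_X)\to0$$

for each $\omega$, and hence in $L^1(\Pi)$. Therefore

$$\int|\mathbb P_\omega(G_l)-\mathbb P_{\omega^l}(G_l)|\,d\Pi(\omega)\to\Phi(c/\gamma_X)-\tfrac12>0,$$

which contradicts (6). $\square$

### 5.3 Proof of Theorem 3.1

In this subsection, constants depend only on $\eta,h,\rho,\nu,\kappa,K$, and $n$ is large. The choice of $k(x)$ makes a bias and a standard deviation equal:

$$\delta(x):=\Big(\frac{k(x)}n\Big)^\nu x^\kappa=\sqrt{\frac{w(x)}{k(x)}}=\big\{n^{-\nu}x^\kappa w(x)^\nu\big\}^{1/(1+2\nu)} .$$

Put $\varphi(x)=p^{-g}x^{-\xi}\delta(x)$.

**Lemma 5.1** *If $\Delta_n\le1$, then on $[x_n,1]$ we have $1\le k(x)\le n^{1-c}$ and $1/k(x)\le\delta(x)\le w(x)$. Moreover,*

$$\varphi(x_n)=p^{-g}x_n^{1-\xi},\qquad\max_{[x_n,1]}\varphi=\Delta_n,\qquad\sum_{x_n\le2^l\le1}\varphi(2^l)\le CL_n\Delta_n .$$

**Proof.** The inequality $\delta\le w$ means $n^{-\nu}x^\kappa\le w(x)^{1+\nu}$. With $x$ in place of $w(x)$, this says $x\ge x_n$. With $p^gx^\xi$ in place of $w(x)$, it compares two powers of $x$, so it suffices to check the endpoints. There it reads $p^g\ge n^{-\nu/D}$ and $p^g\ge n^{-\nu/(1+\nu)}$, and both follow from $\Delta_n\le1$. Consequently $1/k=\delta^2/w\le\delta\le1$.

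Since $w(x)\le x$ and $x_n\ge1/n$, we also have

$$(k(x)/n)^{1+2\nu}\le x^{1-2\kappa}/n\le n^{-\min\{1,\,2(1-\kappa)\}}.$$

Let $x_p=p^{g/(1-\xi)}\in[x_n,1]$. On $[x_n,x_p]$ the function $\varphi$ is a constant times $x^{\xi_2-\xi}$. On $[x_p,1]$ it is a constant times $x^{(\xi_1-\xi)(1+\nu)/(1+2\nu)}$. In the three cases defining $\Delta_n$, its maximum is therefore attained at $1$, $x_p$ and $x_n$, respectively. Substitution gives the stated values. The sum consists of two geometric progressions with $O(\log n)$ terms, which gives the last bound. $\square$

Fix one of the two signs and drop it from $S,U,\gamma,\pi,R_r$ and their estimators. Write $S_{(1)}\le\dots\le S_{(n)}$ for the order statistics of $S_1,\dots,S_n$, and similarly for $T$.

**Lemma 5.2** *With probability at least $1-\eta/6$,*

$$|\hat\gamma-\gamma|\le Cm^{-1/2},\qquad\sup_{\log n\le r\le2n/p}\big|\log\{\hat U(r)/U(r)\}\big|\le C\varepsilon_n .$$

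**Proof.** Let $W_j=\#\{i\le n:S_i\le j/n\}-j$ for $0\le j\le n$. By ($\mathcal M$), $\mathbb E(W_j-W_{j'})^2\le K|j-j'|$. For any sequence with this property and $W_0=0$, the Rademacher–Menshov inequality (Serfling, 1970) gives

$$\mathbb E\max_{j\le J}W_j^2\le KJ(\log_22J)^2.$$

Summing over dyadic ranges yields $\mathbb E\max_{m/2\le j\le n}(W_j/j)^2\le C(\log n)^2/m$. After inversion we obtain, with probability at least $1-\eta/12$,

$$|nS_{(j)}/j-1|\le Cm^{-1/2}\log n,\qquad m\le j\le n/2 .$$

For the two values $j=m$ and $j=2m$, Chebyshev's inequality gives this bound without the logarithm, again with probability at least $1-\eta/12$.

Almost surely, the $j$-th largest observation is $U(1/S_{(j)})$. By ($\mathcal D_\pm$), the function $u\mapsto\log U(e^u)$ is Lipschitz on $[\log K,\infty)$. This proves the claim for $r\le n/m$. For $r\ge n/(2m)$ we have

$$\log\{U(r)/U(n/m)\}=\gamma\log(rm/n)+O\big((m/n)^\rho\big),$$

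and $(m/n)^\rho\le Cm^{-1/2}$. This gives first the bound for $\hat\gamma$ and then the claim for $r>n/m$. $\square$

For $M\ge4$, let $\Omega$ be the event that $S_{(j)}\le Mj/n$ and $T_{(j)}\le Mj/n$ for all $j$. Suppose $l\ge0$ and $M2^{l-1}<n$. By ($\mathcal M$), the probability that fewer than $2^l$ of the $S_i$ lie below $M2^{l-1}/n$ is at most $8K/(M2^l)$. The same holds for the $T_i$. Summing over $l$, we can fix $M$ so that $\mathbb P(\Omega)\ge1-\eta/6$.

Define

$$H(x)=R_{1/p}(x),\qquad \hat H_k(x)=\frac1k\,\#\{i\le n-h:\ \pi_{i+h}\le kx,\ \pi_i^Y\le k\}.$$

The function $H$ is nondecreasing and $1$-Lipschitz, and $H(x)\le x\wedge1$. The next bound improves when $H(x)$ is small, which is what we need for a weakly dependent tail.

**Lemma 5.3** *If $k\ge1$ is an integer, $x>0$ and $k\max(1,x)\le n/\log n$, then*

$$\mathbb E\big[|\hat H_k(x)-H(x)|\mathbb 1_\Omega\big]\le Ce_k(x),\qquad e_k(x)=\sqrt{\frac{H(x)}k}+\frac1k+\Big(\frac kn\Big)^\nu(x^\kappa\wedge1).$$

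**Proof.** At a cost of $1/k$ we may assume that $x=j/k$ with an integer $j\ge1$. For $0\le u\le M$ let

$$N(u)=\frac1k\,\#\{i\le n-h:\ S_{i+h}\le uj/n,\ T_i\le uk/n\}.$$

Then $N(0)=0$, and $\mathbb EN(u)=(1-h/n)\,u\,R_{n/(uk)}(x)$ for $u>0$. By ($\mathcal S_\pm$) and $p\le k/n$,

$$|\mathbb EN(u)-uH(x)|\le C\big\{1/k+(k/n)^\nu(x^\kappa\wedge1)\big\}.$$

By ($\mathcal M$), $\operatorname{Var}N(u)\le K\,\mathbb EN(u)/k\le Ce_k(x)^2$.

For $z\ge1$ put

$$u_+=\min\{M,\ 1+z/\sqrt{j\wedge k}\},\qquad u_-=\max\{0,\ 1-z/\sqrt{j\wedge k}\}.$$

We have $\hat H_k(x)\le N(u_+)$ as soon as $S_{(j)}\le u_+j/n$ and $T_{(k)}\le u_+k/n$. If $u_+=M$, these inequalities hold on $\Omega$. Otherwise Chebyshev's inequality shows that they fail with probability at most $2KM/z^2$.

Similarly, $\hat H_k(x)\ge N(u_-)$ if at most $j$ of the $S_i$ are at most $u_-j/n$ and at most $k$ of the $T_i$ are at most $u_-k/n$. This fails with probability at most $2K/z^2$.

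Finally, $H(x)\le(j\wedge k)/k$ gives $|u_\pm-1|H(x)\le z\sqrt{H(x)/k}$. Applying Chebyshev's inequality to $N(u_\pm)$, we obtain

$$\mathbb P\big(\Omega\cap\{|\hat H_k(x)-H(x)|>Cz\,e_k(x)\}\big)\le C/z^2 .$$

Integration over $z$ proves the lemma. $\square$

**Reduction to fixed thresholds.** Work on the event of Lemma 5.2 for both signs. If $\varepsilon_n$ is small enough, then $|\hat\gamma_\pm-\gamma_\pm|\le1/\log(1/p)$. The pair of rounded indices then belongs to a deterministic set of at most $16$ points.

For each of these points, $k_l$ is within a constant factor of $k(2^l\wedge1)$, because $x_n\ge1/n\ge p$. By a union bound it suffices to treat one such deterministic sequence $(k_l)$.

The intervals $(2^{l-1},2^l]$ partition an interval $(x_*,x^*]$ with $x_n/2\le x_*<x_n$ and $x^*\asymp n/(k_0\log n)$. For $x$ in this interval, $\log n\le1/(px)\le2n/p$. Since all weights in $\check\theta^\pm$ are nonnegative, Lemma 5.2 gives

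$$\check\theta^\pm=\{1+O(\varepsilon_n)\}\,\Theta,\qquad \Theta=\sum_l\int_{(2^{l-1},2^l]}U\Big(\frac1{px}\Big)\,d\hat H_{k_l}(x). \tag{7}$$

**The scale of the problem.** Put $J=p^\gamma\mu_{h,p}$. For either sign and $px\le1/K$, we have $\mu_{h,p}\ge U(1/(px))H(x)$. For the upper sign and $x=K$, this gives $\mu_{h,p}\ge cp^{-\gamma_+}$. Hence, for either sign,

$$J\ge cp^g,\qquad H(x)\le\min(x,\ CJx^\gamma)\quad\text{for }x\le x^*. \tag{8}$$

**The omitted ranges.** The event $\{S_h\le px_*\}$ contributes at most $Cp^{-\gamma}x_n^{1-\gamma}$ to $\theta^\pm_{h,p}$. By (8), this is at most $C\varphi(x_n)\mu_{h,p}$.

For the other end, note that $R^+_{2x}(x)+R^-_{2x}(x)=1$. Comparing $r=2x^*$ with $r=1/p$ in ($\mathcal S_\pm$) gives

$$\mathbb P(S_h^+>px^*,\ S_h^->px^*\mid T_0\le p)\le C(x^*)^{-\nu}.$$

On $\{S_h^\pm>px^*\}$ we have $X_h^\pm\le K(px^*)^{-\gamma}$, and $X_h^\pm=0$ if $S_h^\mp\le px^*$. This range therefore contributes at most $Cp^{-\gamma}(x^*)^{-\gamma-\nu}$. Since $n/k_0$ grows at least polynomially, this is at most

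$$Cp^{-\gamma}(k_0/n)^\nu\le C\varphi(1)\mu_{h,p}.$$

**The retained ranges.** The remaining part of $\theta^\pm_{h,p}$ equals $\int_{(x_*,x^*]}U(1/(py))\,dH(y)$. Let $x=2^l$. Integration by parts and Lemma 5.3 give

$$\frac1{\mu_{h,p}}\,\mathbb E\Big[\Big|\int_{(x/2,x]}U\Big(\frac1{py}\Big)\,d(\hat H_{k_l}-H)(y)\Big|\mathbb 1_\Omega\Big]\le\frac{Cx^{-\gamma}e_{k_l}(x)}J. \tag{9}$$

If $x\le1$, then (8) and $\gamma\le\xi$ yield

$$\frac{x^{-\gamma}\sqrt{H(x)}}J\le C\min\big\{p^{-g}x^{1/2-\xi},\ p^{-g/2}x^{-\xi/2}\big\}=Cp^{-g}x^{-\xi}\sqrt{w(x)} .$$

The other two terms of $e_{k_l}(x)$ are at most $C\delta(x)$ by Lemma 5.1. So (9) is at most $C\varphi(x)$.

If $x>1$, then $k_l=k_0$, and by (8) the expression (9) is at most

$$Cx^{-\gamma/2}\big\{(k(1)p^g)^{-1/2}+p^{-g}\delta(1)\big\}\le Cx^{-\gamma/2}\varphi(1).$$

Summing over $l$ and using Lemma 5.1, we obtain

$$\mathbb E\big[|\Theta-\theta^\pm_{h,p}|\mathbb 1_\Omega\big]\le CL_n\Delta_n\,\mu_{h,p}.$$

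Markov's inequality and (7), applied to both signs, complete the proof. $\square$

### 5.4 Proof of Theorem 3.2

We use Le Cam's two-point method; see Tsybakov (2009, Chapter 2). If the laws of two samples are within $1/3$ in total variation, then under one of them

$$\mathbb P\Big(\mathcal E(\tilde\theta)\ge\frac{|\theta^{(0)}_{h,p}-\theta^{(1)}_{h,p}|}{\mu^{(0)}_{h,p}+\mu^{(1)}_{h,p}}\Big)\ge\frac13. \tag{10}$$

Our samples are functions of $n+h$ i.i.d. pairs. So ($\mathcal M$) holds, and (10) applies when the $\chi^2$ divergence for one pair is at most a small constant times $1/n$.

**A family of copulas.** Let $\diamond$ be a sign with $\gamma_\diamond=\xi$. Fix $x\in(0,1]$ and a measurable function $\zeta:(0,1/8]\to[0,x/4]$. Let $T$ be uniform. Given $T=t\le1/8$, set

$$S^\diamond=xt\ \text{ with probability }\zeta(t),\qquad S^+=4t\ \text{ otherwise},$$

where always $S^-=1-S^+$. On $\{T\le1/8\}$, the variable $S^+$ has a subprobability density $f_\zeta$. Each branch contributes at most $1/4$ to it, so $f_\zeta\le1/2$.

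Given $T=t>1/8$, draw $S^+$ from the density $\frac87(1-f_\zeta)$. Then $S^+$ is uniform. We transform $(S^+,T)$ to the margins in (i) and use i.i.d. copies as the pairs $(X_{t+h},Y_t)$.

We compare $\zeta\equiv\zeta_0$ with $\zeta=\zeta_0+\zeta_1\mathbb 1_{(0,t_0]}$, where

$$\zeta_0+\zeta_1\le x/4,\qquad 1/n\le t_0\le1/8,\qquad\zeta_1\le t_0^\nu x^\kappa. \tag{11}$$

For $r\ge8$ and $y\le r/2$, the two branches contribute

$$r\int_0^{\min(1,y/x)/r}\zeta\quad\text{to }R_r^\diamond(y),\qquad r\int_0^{\min(1,y/4)/r}(1-\zeta)\quad\text{to }R_r^+(y),$$

and there are no other contributions. Both expressions are constant in $r$ for $r\ge1/t_0$. For smaller $r$, each differs from its limit by at most

$$\zeta_1\min(1,y/x)\le\zeta_1x^{-\kappa}(y^\kappa\wedge1)\le r^{-\nu}(y^\kappa\wedge1).$$

Also $R^+(K)\ge3/4$. So both series belong to $\mathcal P$.

If $\zeta_0>0$, treating $\{T\le1/8\}$ and its complement separately gives

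$$\chi^2\le\frac{t_0\zeta_1^2}{\zeta_0(1-\zeta_0)}+4t_0\zeta_1^2\Big(\frac14+\frac1x\Big)\le\frac{Ct_0\zeta_1^2}{\zeta_0}. \tag{12}$$

Since $p\le t_0$, the two MES values differ by

$$\frac{\zeta_1}p\int_0^p\big\{(xt)^{-\xi}\pm(4t)^{-\gamma_+}\big\}\,dt\ge c\,\zeta_1(px)^{-\xi}.$$

Here the minus sign occurs only when $\diamond=+$, in which case $\xi=\gamma_+$. If $\zeta_0+\zeta_1\le p^gx^\xi$, both values of $\mu_{h,p}$ are at most $Cp^{-\gamma_+}$. The ratio in (10) is then at least

$$c\,\zeta_1\,p^{-g}x^{-\xi}. \tag{13}$$

**Proof of (i).** Let $c_0\le1/8$ be a small constant. If $\Delta_n\le1$, let $x$ maximize $\varphi$ on $[x_n,1]$, and take

$$t_0=k(x)/n,\qquad\zeta_0=c_0w(x),\qquad\zeta_1=c_0\delta(x).$$

Lemma 5.1 gives (11) and $\zeta_0+\zeta_1\le p^gx^\xi$. The bound (12) is $Cc_0/n$, and (13) is $cc_0\Delta_n$.

If $\Delta_n>1$, take $x=1$ when $\Lambda=1+\nu$, and $x=x_n$ otherwise. Put

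$$d=(n^{-\nu}x^\kappa)^{1/(1+\nu)},\qquad t_0=1/(nd).$$

Then $x_n\le d\le x$, $t_0^\nu x^\kappa=d$ and $dx^{-\xi}=n^{-\nu/\Lambda}>p^g$. Also $t_0\to0$, because $\kappa<1$. The choice $\zeta_0=\zeta_1=c_0p^gx^\xi\le c_0d$ satisfies (11). Now (12) is at most $Cc_0/n$, and (13) is $cc_0$. In both cases (10) proves the claim.

**Proof of (ii).** We use a marginal perturbation of the type introduced by Hall and Welsh (1984). Let the $X_t$ be i.i.d. and put $Y_t=X_{t+h}$. Then ($\mathcal S_\pm$) holds without remainder, with $R^+(y)=y\wedge1$ and $R^-\equiv0$.

Put $r_0=n^{1/(1+2\rho)}$ and $\epsilon=c_0\min\{r_0^{-\rho},\ 1/\log(1/p)\}$. For $r>2$, keep $U_-(r)=r^{\gamma_-}$ and compare

$$U_+(r)=r^{\gamma_+}\qquad\text{with}\qquad U_+(r)=r^{\gamma_+}\max(1,r/r_0)^\epsilon .$$

Both satisfy ($\mathcal D_\pm$), the second with index $\gamma_++\epsilon$. The two laws differ only above a threshold that is exceeded with probability $1/r_0$. The logarithmic excesses over it are exponential, with means $\gamma_+$ and $\gamma_++\epsilon$. Hence $\chi^2\le C\epsilon^2/r_0\le Cc_0^2/n$.

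Here $\mu_{h,p}=\theta_{h,p}$, and

$$\theta^{(1)}_{h,p}/\theta^{(0)}_{h,p}\ge(pr_0)^{-\epsilon}\ge1+\frac{2\rho}{1+2\rho}\,c_0\min(1,\varepsilon_n).$$

So (10) proves the claim.

**Proof of (iii).** Now $g>0$, so $\diamond=-$. Take $x,d,t_0$ as in the second case of (i), and set

$$\zeta_0=0,\qquad \zeta_1=c_nd,\qquad c_n=(p^gn^{\nu/\Lambda})^{1/2}\to0.$$

Then (11) holds for large $n$. The series with $\zeta\equiv0$ does not depend on $n$ and satisfies ($\mathcal S$) with $R(u,v)=\min(u/4,v)$.

The laws of one pair are within $2t_0\zeta_1=2c_n/n$ in total variation, so the distance between the laws of the samples tends to $0$. Finally, $\theta^{(0)}_{h,p}$ is a positive constant times $p^{-\gamma_+}$, whereas

$$\theta^{(1)}_{h,p}\le\theta^{(0)}_{h,p}-\zeta_1(px)^{-\xi}=\theta^{(0)}_{h,p}-p^{-\gamma_+}/c_n .$$

This completes the proof. $\square$
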